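# Limits of Symplectic Inductive Bias: The Trade-off Between Data and Time in Target Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physical structure is a natural candidate for removing the curse of dimensionality from data-driven control. For Hamiltonian systems with strongly convex energy and ergodic energy layers, Ouyang, Liu and Mallada gave a dimension-free bound on the data needed to reach a target eventually. We determine how far this can be improved once time is counted. We consider $L$-Lipschitz control-affine systems, on a domain of fixed radius in $\mathbb R^n$, whose target is reachable with a fixed margin within time $\tau$. With $N$ demonstrations and exact state observations, the minimax reach time $\mathcal T$ satisfies
$$N\cdot L\mathcal T=\exp\big(nL\tau+O(n+L\tau)\big)$$
for even $n\ge8$, $L\ge4$ and $1\le N\le(ce^{L\tau})^{n-7}/5$, where $c>0$ is absolute. The upper bound uses no physical structure. The lower bound holds for every adaptive learner, on systems with a known strongly convex Hamiltonian, ergodic layers (with no prescribed mixing rate), and fewer than $2n$ inputs, all Hamiltonian. In the worst case, these assumptions therefore do not improve the leading term of the exponent.

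## I. Introduction

A guarantee for data-driven control involves two resources: the data collected beforehand and the time the controller needs once deployed. For linear systems, polynomial amounts of data suffice for standard tasks [1]. For Lipschitz systems, covering constructions such as chain policies [2] require data exponential in the state dimension. For estimating reachable sets, Liu, Tabbara, Sibai and Mallada showed that such growth is unavoidable [3], [4]. Their lower bounds concern independent samples of autonomous systems, and [3] proposes Hamiltonian structure as a possible remedy.

Ouyang, Liu and Mallada [5] develop this remedy for target reachability. Their policy waits for the free motion to enter a ball on which a demonstrated segment is certified to bring the energy closer to the target. If the Hamiltonian is strongly convex and its layers are ergodic, only an interval of energies must be covered. The resulting bound on the number of segments does not involve the dimension [5, Thm. 3]. Their time bound [5, Thm. 4] depends on return times that are assumed finite but are not estimated.

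We ask whether any learner can make both resources small under the assumptions of [5, Thm. 3], and show that none can. In the normalized setting of Section II, the product of data and time must be about $e^{nL\tau}$, the cost of covering the whole state space at the Grönwall resolution $e^{-L\tau}$. This holds even if the learner knows the Hamiltonian, chooses time-optimal demonstrations adaptively, and experiments during deployment. Conversely, under a reachability margin and exact observations, every Lipschitz control-affine system allows data to be exchanged for time at this rate.

The lower bound hides many small, independent actuation regions in a system built on Katok's ergodic perturbations of the harmonic oscillator [6]. Hiding a useful action is a standard device, used for example in the metric-space lower bound of Yang, Ni and Wang [7]. That construction has absorbing states. Here every controlled flow must be symplectic, every state must be able to reach the target quickly, and a demonstration must reveal little about other states.

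The upper bound combines optimistic exploration [8], [9], control with consistent models [10], local probing [11], and the fact that a random sample meets any fixed long path [12]. An inverse dependence of online effort on the number of demonstrations was obtained for finite and linear Markov decision processes in [13].

Section II defines the problem, and Section III proves the trade-off. Section IV gives two obstructions that hold on individual volume-preserving systems, however fast they mix. Section V lists what remains open.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\mathcal B_r(x)$ is a closed ball, and $\mathrm d$ is distance to a set. The unit ball of $\mathbb R^n$ has volume $\omega_n$. We write $\hat z=z/\|z\|$ and $s_+=\max\{s,0\}$. Constants in $O(\cdot)$ are absolute.

## II. Preliminaries and Problem Formulation

### A. Lipschitz and Hamiltonian Systems

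A *task* consists of compact sets $S_{\rm tgt}\subseteq\mathcal X\subseteq\mathcal B_5(0)\subset\mathbb R^n$ and $U\subset\mathbb R^m$. A *system* is a task together with dynamics
$$\dot x=f(x,u)=f_0(x)+G(x)u,\qquad x\in\mathbb R^n,\ u\in U.$$
Controls are piecewise continuous, and $\phi(t,x,u)$ denotes the flow.

**Assumption 1 (Lipschitz Dynamics).** For every $u\in U$, the field $f(\cdot,u)$ is $L$-Lipschitz.

**Assumption 2 (Reachability with Margin).** For every $x\in\mathcal X$ there are a control $u$ and a time $t_*\le\tau$ such that
$$\mathcal B_{t/(10\tau)}(\phi(t,x,u))\subseteq\mathcal X\quad(0\le t\le t_*),\qquad \mathcal B_{1/10}(\phi(t_*,x,u))\subseteq S_{\rm tgt}.$$

**Definition 1 (System Classes).** The class $\mathfrak L=\mathfrak L(n,L,\tau)$ consists of the systems satisfying Assumptions 1 and 2. The subclass $\mathfrak H$ consists of those that also satisfy the following.

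1. **Symplectic structure:** $f(x,u)=J\nabla\big(H+\sum_{s=1}^m u_sK_s\big)(x)$, with $J$ canonical and $m<2n$. The set $U$ is convex and $0\in\operatorname{int}U$.
2. **Convex energy:** $H$ is $\frac12$-strongly convex with minimum $H(0)=0$. Moreover $\mathcal X=\{H\le8\}$, $S_{\rm tgt}=\{H\le\frac12\}$, and $\|\nabla H\|\le5$ on $\mathcal X$.
3. **Ergodicity:** The zero-input flow is ergodic for Liouville measure on every positive energy layer.
4. **Energy rate:** From each $x\in\mathcal X$, some control reaches $\{\frac18\le H\le\frac38\}$ within time $8\tau\,\mathrm d\big(H(x),[\frac18,\frac38]\big)$.

**Remark 1.** Systems in $\mathfrak H$ satisfy Assumptions 1–7 of [5], with ergodicity understood for Liouville measure. The constants there are $L_H=5$, $\mu_H=\frac12$, $\epsilon=\frac18$ and $\underline{v_\epsilon}\ge1/(8\tau)$. With $v_0=\underline{v_\epsilon}/2$, the bound of [5, Thm. 3] is $O(e^{802L\tau})$ segments in every dimension.

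### B. Target Reachability from Data

**Definition 2 (Queries and Demonstrations).** A *query* at $x\in\mathcal X$ returns the trajectories $\phi(\cdot,x,u)$ on $[0,\tau]$ for all controls $u$. A *demonstration* at $x$ is one control of duration $t_*\le\tau$ with $\mathcal B_{1/10}(\phi(t_*,x,u))\subseteq S_{\rm tgt}$.

A query reveals every demonstration at $x$, including any time-optimal one. Our lower bound allows queries, while our upper bound uses only demonstrations.

**Definition 3 (Learner).** A learner knows the task, $L$ and $\tau$, and may be randomized. It makes $N$ adaptive queries. It then receives an initial state $x_0$ and controls the system without resets, observing the state exactly.

The controller is causal in the following sense. Fix the random seed, and suppose two systems with the same task give the same answers. If the run on the first system up to time $t$ also solves the equations of the second, with the same input, then it is the run on the second up to time $t$.

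**Problem 1 (Minimax Reach Time).** For a class $\mathfrak C$, determine the infimum $\mathcal T_{\mathfrak C}(N)$ of the times $T$ with the following property. Some learner reaches $S_{\rm tgt}$ by time $T$ with probability at least $\frac12$, for every system in $\mathfrak C$ and every $x_0\in\operatorname{int}\mathcal X$.

### C. Ergodic Convex Energy Layers

We use the following result of Katok [6]; see also [14, Sec. 1.1].

**Theorem 1 (Katok).** For every even $n\ge4$, there are smooth hypersurfaces in $\mathbb R^n$, arbitrarily $C^2$-close to the unit sphere, whose Hamiltonian flow is ergodic for Liouville measure.

Let $H$ be positively homogeneous of degree two and equal to $\frac12$ on such a hypersurface. Its flow commutes with dilations, so every positive layer is ergodic. For any $\eta>0$ we can arrange that $\|\nabla^2H-I\|\le\eta$ away from the origin. Euler's identity then gives
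$$\|\nabla H(x)-x\|\le\eta\|x\|,\qquad \big|2H(x)-\|x\|^2\big|\le\eta\|x\|^2.\tag{1}$$

## III. The Trade-off Between Data and Time

**Theorem 2 (Minimax Trade-off).** There is an absolute constant $c\in(0,1)$ such that, for even $n\ge8$, $L\ge4$ and $1\le N\le(ce^{L\tau})^{n-7}/5$,
$$\frac{(ce^{L\tau})^{n-7}}{5LN}\le\mathcal T_{\mathfrak H}(N)\le\mathcal T_{\mathfrak L}(N)\le2\tau\left\lceil\frac{(601e^{L\tau})^n}{N}\right\rceil .$$
In particular, $\ln\big(NL\,\mathcal T(N)\big)=nL\tau+O(n+L\tau)$ for both classes.

The middle inequality holds because $\mathfrak H\subseteq\mathfrak L$. The outer ones follow from Theorems 3 and 4 below.

### A. Target Reachability via Exploration

A controller that keeps visiting new regions soon finds one with a demonstration. Exploration can therefore do the work that recurrence does in [5].

**Theorem 3 (Upper Bound).** Let $W=(601e^{L\tau})^n$. For each $N\ge0$, there is a learner using $N$ demonstrations such that, for every system in $\mathfrak L$ and every $x_0\in\operatorname{int}\mathcal X$:

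1. The target is always reached by time $2\tau(W+1)$.
2. If $N\ge1$ and $\delta\in(0,1)$, it is reached by time $2\tau\lceil W\ln(1/\delta)/N\rceil$ with probability at least $1-\delta$.

*Proof.* Set $r=e^{-L\tau}/60$ and take a maximal $r$-separated set of centers in $\mathcal X$. There are at most $(1+10/r)^n\le W$ centers, and their closed $r$-balls cover $\mathcal X$. Request demonstrations at $N$ centers drawn independently and uniformly. By Grönwall's inequality, each demonstration reaches the target from its whole ball, since $re^{L\tau}<\frac1{10}$.

**Step 1: Probing.** Choose $u^0,\dots,u^{m'}\in U$, with $m'\le m$, spanning a simplex of maximal volume in the affine hull of $U$. By Cramer's rule, every $u\in U$ has barycentric coordinates in $[-1,1]$.

To probe at $x\in\operatorname{int}\mathcal X$, apply these inputs one after another. Use durations so short that their sum is at most $\tau$ and the state stays in $\operatorname{int}\mathcal X\cap\mathcal B_{r/(m+1)}(x)$. The right derivatives of the trajectory give values $f(x^s,u^s)$ at points $x^s$ of this ball.

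Suppose a model $\tilde f\in\mathfrak L$ matches these values. Then $\|(f-\tilde f)(x,u^s)\|\le2Lr/(m+1)$ for each $s$. Since both models are affine in $u$, we get $\|(f-\tilde f)(x,u)\|\le2Lr$ on $U$. Hence
$$\|f(x',u)-\tilde f(x',u)\|\le6Lr\qquad\text{for }x'\in\mathcal B_{2r}(x),\ u\in U.\tag{2}$$

**Step 2: The controller.** Initially all balls are unmarked. Repeat the following until the target is reached.

- **(a)** If the state lies in an unmarked ball, take the first such ball. If it has a demonstration, apply it. Otherwise probe and mark the ball.
- **(b)** If the state lies in no unmarked ball, select a model $\tilde f\in\mathfrak L$ with the same task that matches all probes. Apply the control that Assumption 2 provides for $\tilde f$, stopping early if the state enters an unmarked ball.

The true system matches all probes, so a model exists. The selections in (b) follow a fixed rule that ignores the demonstrations.

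**Step 3: Progress.** Let $\tilde x(t)$ be the trajectory predicted in (b). While the true state is in $\mathcal X$ and the step has not stopped, it lies in a marked ball. By (2), Grönwall's inequality and convexity of the exponential,
$$\|x(t)-\tilde x(t)\|\le6r(e^{Lt}-1)<\frac{t}{10\tau},\qquad 0<t\le t_*.$$
Assumption 2 now shows that the state cannot reach $\partial\mathcal X$, and that it is in $S_{\rm tgt}$ if the step runs to time $t_*$. Thus (b) reaches the target or an unmarked ball within time $\tau$. Each newly treated ball costs at most $2\tau$, which proves the first claim.

**Step 4: Use of the demonstrations.** Let $h=\lceil W\ln(1/\delta)/N\rceil$, and consider the run with no demonstrations. It is determined by $f$ and $x_0$, and the actual run follows it until (a) selects a sampled ball.

If this run marks fewer than $h$ balls, the actual run ends by time $2\tau h$. Otherwise, it ends by that time unless the sample misses the first $h$ marked balls. This has probability at most $e^{-hN/W}\le\delta$. ∎

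### B. Construction of Hard Hamiltonian Systems

**Theorem 4 (Lower Bound).** Under the hypotheses of Theorem 2, there are a finite family $\mathcal F\subset\mathfrak H$, with a common task and a common $H$, and a compact set $S_0\subset\operatorname{int}\mathcal X$ such that:

1. For every learner with $N$ queries, even one that knows $\mathcal F$, there are $f\in\mathcal F$ and $x_0\in S_0$ for which the target is reached by time $(ce^{L\tau})^{n-7}/(5LN)$ with probability at most $\frac25$.
2. If the reach time is jointly measurable in $x_0$ and the seed, the same bound holds for some $f\in\mathcal F$ with $x_0$ uniform in $S_0$.
3. $\operatorname{vol}S_0\ge c^ne^{-4L\tau}\operatorname{vol}\mathcal X$.

The state will have three parts, $(w,z,y)$. Near $S_0$, energy can be removed only after the oscillator $w$ has been excited. One input amplifies $w$ at rate $L$, but first needs a push of size $\rho\approx e^{-L\tau}$. The push is available only when $z$ points toward a hidden *key*. The key depends on $y$, which cannot be steered from one key's region to another.

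**Parameters.** Let $c_0\in(0,1]$ be the absolute constant fixed in Lemma 1, and set
$$\rho=e^{32/c_0-L\tau},\qquad c=440^{-2}e^{-32/c_0},\qquad Q=ce^{L\tau}=\frac1{440^2\rho}.$$
The hypothesis on $N$ forces $Q>1$. Hence $\rho<440^{-2}$ and $c_0L\tau>32$.

Let $\ell\ge1$ be minimal with $Q^{2\ell-1}\ge5N$, and let $k=n/2-1-\ell$. Since $2\ell-1\le n-7$, we have $k\ge2$. Since $Q^{2\ell-3}<5N$,
$$T:=\frac{Q^{2k-2}}L>\frac{Q^{n-7}}{5LN}.\tag{3}$$
Take $H$ from Section II-C with
$$\eta\le\tfrac1{100},\qquad \eta L\max\{3T,\,6\tau e^{L\tau}\}\le\rho/2.\tag{4}$$
Set $\mathcal X=\{H\le8\}$ and $S_{\rm tgt}=\{H\le\frac12\}$. Write
$$x=(w,z,y)\in\mathbb C\times\mathbb C^k\times\mathbb C^\ell,\qquad w=q+\mathrm ip,\qquad v=(w,z).$$
Then $J$ is multiplication by $-\mathrm i$. We use $\langle\cdot,\cdot\rangle$ for the real inner product.

**Circles and keys.** Choose a maximal family of circles $C_j=\{e^{\mathrm i\theta}y_j:\theta\in\mathbb R\}$, $1\le j\le M$, with $\frac1{20}\le\|y_j\|\le\frac1{10}$ and mutual distances at least $10\rho$. Put $d_j(y)=\mathrm d(y,C_j)$.

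Each circle is covered by at most $1/\rho$ balls of radius $\rho$. By maximality, at most $M/\rho$ balls of radius $11\rho$ cover the shell $\{\frac1{20}\le\|y\|\le\frac1{10}\}$. This shell contains a ball of radius $\frac1{40}$, so
$$M\ge\rho(440\rho)^{-2\ell}\ge Q^{2\ell-1}\ge5N.\tag{5}$$

Let $Z$ be a maximal $5\rho$-separated set of unit vectors in $\mathbb C^k$. Its $5\rho$-balls cover the unit sphere. Projecting onto a hyperplane and comparing volumes gives
$$|Z|\ge(5\rho)^{-(2k-1)}.\tag{6}$$
The family $\mathcal F$ is indexed by the key assignments $\zeta=(\zeta_1,\dots,\zeta_M)\in Z^M$.

**Input Hamiltonians.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
$$\begin{aligned}
\beta(v)&=1-\chi(10|w|)\,\chi\big(10\,\big|\|z\|-2\big|\big),\\
\kappa_\xi(z)&=\big(1-\chi(2\|z\|)\big)\,\chi(\|\hat z-\xi\|/\rho),\qquad \kappa_\xi(0)=0,\\
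g_\zeta(z,y)&=1-\sum_{j=1}^M\chi(d_j(y)/\rho)\big(1-\kappa_{\zeta_j}(z)\big).
\end{aligned}$$
Let $V(s)=\frac12(|s|-\rho)_+^2$. For $a=(a',a'')\in\mathbb C^{1+k}\times\mathbb C^\ell$ and $b\in\mathbb C^k$, let $A_b=be_1^*+e_1b^*$ and
$$\begin{aligned}
K^{\rm force}_a&=\beta(v)\langle a',v\rangle+\big(1-\chi(8\|y\|)\big)\langle a'',y\rangle,\\
K^{\rm rot}_b&=\tfrac12z^*A_bz,\\
K^{\rm pump}&=V(p)-V(q),\\
K^{\rm push}_\zeta&=\rho\,p\,\chi\big(|w|/(3\rho)\big)\,g_\zeta(z,y).
\end{aligned}$$
With input $u=(u_0,u_1,u_2,a,b)$, the system is
$$f_\zeta(x,u)=J\nabla\Big[(1+u_0)H+Lu_1K^{\rm pump}+c_0L\big(u_2K^{\rm push}_\zeta+K^{\rm force}_a+K^{\rm rot}_b\big)\Big],$$
$$U=\big\{u:\ 2|1+u_0|/L+|u_1|+|u_2|+\|a\|+\|b\|\le1\big\}.$$

We will repeatedly use that a smooth $[0,1]$-valued function has zero gradient wherever it equals $0$ or $1$.

**Lemma 1 (Admissibility).** For a sufficiently small absolute constant $c_0$, every $f_\zeta$ belongs to $\mathfrak H$ and satisfies $\|f_\zeta(x,u)\|\le L(1+\|x\|)$.

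*Proof.* There are $3+n+2k<2n$ real inputs, and $0\in\operatorname{int}U$ because $L\ge4$. Conditions 1–3 of Definition 1 thus follow from Section II-C. By (1), $\mathcal B_{3.9}(0)\subset\mathcal X\subset\mathcal B_{4.1}(0)$.

**Step 1: Lipschitz constant.** Away from zero, the Hessian of the Euclidean norm has norm at most $1/\|\cdot\|$. The formula
$$d_j(y)^2=\|y\|^2+\|y_j\|^2-2|y_j^*y|$$
shows that $d_j$ is smooth on $\{\rho\le d_j\le2\rho\}$, with Hessian $O(1/\rho)$. The summands of $g_\zeta$ have disjoint supports, so $0\le g_\zeta\le1$.

For $s\le2$, the derivatives of order $s$ of $g_\zeta$ are therefore $O(\rho^{-s})$. Those of $\rho p\chi(|w|/(3\rho))$ are $O(\rho^{2-s})$. Hence $\|\nabla^2K^{\rm push}_\zeta\|=O(1)$.

The two cutoffs in $K_a^{\rm force}$ vary only where $\|v\|\le3$ and $\|y\|\le\frac14$, respectively, so its Hessian is $O(\|a\|)$. Also $\|A_b\|\le2\|b\|$. None of these bounds depends on $n$ or $\rho$.

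Choose $c_0$ so that $c_0$ times each of these three Hamiltonians has a $1$-Lipschitz gradient when $\|a\|,\|b\|\le1$. Since $\nabla K^{\rm pump}$ is $1$-Lipschitz and $\nabla H$ is $2$-Lipschitz, the definition of $U$ gives Assumption 1. Finally $\|f_\zeta(0,u)\|\le L$, which gives the growth bound.

**Step 2: A control that reaches the target.** Keep $u_0=-1$ and use one other input at a time. The force input moves $y$ in any direction at speed $c_0L$ where $\|y\|\ge\frac14$. It does the same for $v$ where $\beta=1$. This includes all states with $|w|\ge\frac15$, with $\|z\|\le\frac95$, or with $\|v\|\ge\frac52$. Proceed in three phases.

*(i)* Shrink $y$ radially until $\|y\|\le\frac14$, and then $v$ until $\|v\|\le\frac52$.

*(ii)* If $|w|<\frac15$ and $\|z\|>\frac95$, excite $w$ as follows.

- *Rotate.* If $d_j(y)\le2\rho$ for some $j$, rotate $\hat z$ to $\zeta_j$. For a unit vector $b$ with $e_1^*b=0$, we have $e^{-\mathrm itA_b}e_1=\cos t\,e_1-\mathrm i\sin t\,b$. The choices $b=\pm e_1/2$ rotate the phase of the first coordinate at unit rate. Going through $e_1$, any two unit vectors are thus joined within time $3\pi/(c_0L)$. Whether or not a rotation was needed, we now have $g_\zeta=1$.
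- *Push.* While $|w|<3\rho$, apply $u_2=1$. Only $q$ moves, with $\dot q=c_0L\rho$. This takes time at most $6/(c_0L)$.
- *Pump.* Choose signs $s,s'$ with $\tilde q=sq\ge0$ and $\tilde p=s'p\ge0$, and apply $u_1=ss'$. Then $\dot{\tilde q}=L(\tilde p-\rho)_+$ and $\dot{\tilde p}=L(\tilde q-\rho)_+$. Initially $\tilde q+\tilde p\ge3\rho$, so $\tilde q+\tilde p-2\rho\ge\rho e^{Lt}$. Stop when $|w|=\frac15$, which occurs within time $\ln(1/\rho)/L$.

*(iii)* Shrink $z$ radially to zero, and then $w$. Throughout this phase $\beta=1$.

The final state has norm at most $\frac14$, so its $\frac1{10}$-ball lies in $S_{\rm tgt}$. Phases (i) and (iii) have total path length at most $16$. The total time is therefore at most
$$\frac{16+3\pi+6}{c_0L}+\frac{\ln(1/\rho)}L\le\tau.$$

**Step 3: The margin.** By (1), moving a block of norm at least $\frac14$ radially inward decreases $H$ at rate at least
$$c_0L\big(\tfrac14-5\eta\big)\ge c_0L/5.\tag{7}$$
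Moving it outward increases $H$ at least as fast. Since $\|\nabla H\|\le5$ on $\mathcal X$, the distance to $\partial\mathcal X$ in phase (i) is at least $c_0Lt/25\ge t/(10\tau)$. In the later phases $\|x\|\le3$. This proves Assumption 2.

**Step 4: The energy rate.** Let $\delta=\mathrm d(H(x),[\frac18,\frac38])>0$.

If $H(x)\ge\frac12$, the control of Step 2 crosses the band within time $\tau\le8\tau\delta$.

If $\frac38<H(x)<\frac12$, shrink $y$ while $\|y\|>\frac14$, and then shrink $v$. Until the band is reached, $\beta=1$ and the moving block has norm at least $\frac14$. So (7) applies.

If $H(x)<\frac18$ and one of $v,y$ has norm at least $\frac14$, expand that block and use (7). If neither does, then $\delta>0.06$, and moving $v$ outward to norm $0.51$ reaches the band.

In every case with $H(x)<\frac12$, the time is at most $9\delta/(c_0L)\le8\tau\delta$. ∎

### C. Proof of the Lower Bound

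*Proof of Theorem 4.* We show that a query reveals at most one key, and that an unrevealed key must be found by search. Define
$$\Omega_j=\big\{|w|\le\rho,\ \big|\|z\|-2\big|\le\rho,\ d_j(y)\le\rho\big\},$$
$$S_0^j=\big\{|w|\le\tfrac\rho2,\ \big|\|z\|-2\big|\le\tfrac\rho2,\ \|y-y_j\|\le\tfrac\rho2\big\},\qquad S_0=\bigcup_jS_0^j.$$
Each $\Omega_j$ lies in $\mathcal B_3(0)$ and is disjoint from the target. Write
$$(1+u_0)J\nabla H(x)=-\mathrm i(1+u_0)x+E(x,u).$$
By (1) and the definition of $U$, we have $\|E\|\le L\eta\|x\|/2$.

**Step 1: A query reveals at most one key.** Say that a query at $(w,z,y)$ *touches* $j$ if $d_j(y)<5\rho$. It touches at most one index.

In the region $2\rho\le d_j(y)\le5\rho$, we have $\|y\|<\frac18$ and $d_{j'}(y)\ge5\rho$ for $j'\ne j$. The force, rotation, pump and push Hamiltonians all have zero $y$-gradient there. Since $d_j$ is $1$-Lipschitz and invariant under phase rotation, it changes there at rate at most $\|E\|$.

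By Lemma 1, trajectories from $\mathcal X$ satisfy $\|x(t)\|\le6e^{L\tau}$ on $[0,\tau]$. Thus (4) gives $\int_0^\tau\|E\|\,dt\le\rho/4$. No trajectory of a query that does not touch $j$ can therefore enter $\{d_j<2\rho\}$. Outside this set, $f_\zeta$ does not depend on $\zeta_j$. By uniqueness of solutions, neither does the answer to the query.

**Step 2: The state is trapped until the key is found.** On $\Omega_j$, the gradients of $K^{\rm pump}$ and $K^{\rm force}_a$ vanish. If also $\|\hat z-\zeta_j\|\ge2\rho$, then $g_\zeta=0$, and the gradient of $K^{\rm push}_\zeta$ vanishes too. The dynamics reduce to
$$\dot x=-\mathrm i(1+u_0)x-\mathrm ic_0L\,(0,A_bz,0)+E.\tag{8}$$
The first two terms preserve $|w|$, $\|z\|$ and $d_j(y)$. By (4), the last term changes each of them by at most $\rho/4$ in time $T$.

Hence, up to time $T$, a run from $S_0^j$ stays in $\Omega_j$ until $\|\hat z-\zeta_j\|\le2\rho$. During this period $\|\dot z\|\le L\|x\|\le3L$ and $\|z\|\ge\frac32$. So $\hat z$ moves at speed at most $2L$.

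**Step 3: One run finds few keys.** Fix the learner's seed, an index $j$, a point $x_j\in S_0^j$, and all keys other than $\zeta_j$. By Step 1, the answers do not depend on $\zeta_j$ until some query touches $j$. Whether this ever happens is therefore independent of $\zeta_j$. Suppose it does not.

Call $\xi\in Z$ *successful* if the run from $x_j$ with $\zeta_j=\xi$ reaches the target by time $T$. For such a key, let $t_\xi$ be the first time that this run has $\|\hat z-\xi\|\le2\rho$. Step 2 gives $t_\xi\le T$. If there are successful keys, choose one, $\xi^*$, with $t_{\xi^*}$ maximal.

During $[0,t_{\xi^*}]$, the run for $\xi^*$ brings $\hat z$ within $2\rho$ of every successful $\xi$. Otherwise, by (8), it would also solve the equations with key $\xi$ on this interval. Causality would then give $t_\xi>t_{\xi^*}$, a contradiction.

The $2\rho$-balls around distinct keys are at least $\rho$ apart, and $\hat z$ travels a distance of at most $2LT$. By (3) and (6), the fraction of successful keys is at most
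$$\frac{1+2LT/\rho}{|Z|}\le\frac{3Q^{2k-2}}{\rho}(5\rho)^{2k-1}=15\Big(\frac5{440^2}\Big)^{2k-2}<\frac15 .$$

**Step 4: Averaging.** Fix any points $x_j\in S_0^j$. Draw $\zeta\in Z^M$ and $j\in\{1,\dots,M\}$ independently and uniformly, and start at $x_j$. The queries are made before the initial state is revealed. By (5), they touch $j$ with probability at most $N/M\le\frac15$. With Step 3, the probability of success by time $T$ is at most $\frac25$.

Averaging over the seed and using (3) proves the first claim. The sets $S_0^j$ are disjoint and have equal volume, so averaging also over the points $x_j$ proves the second.

**Step 5: Volume.** Using (5) and $\omega_2\omega_{2k}\omega_{2\ell}\ge\omega_n$,
$$\operatorname{vol}S_0\ge M\cdot\omega_2(\rho/2)^2\cdot\omega_{2k}\rho\cdot\omega_{2\ell}(\rho/2)^{2\ell}\ge\omega_n\,880^{-n}\rho^4 .$$
The third claim follows because $\operatorname{vol}\mathcal X\le5^n\omega_n$, $\rho\ge e^{-L\tau}$ and $c<1/4400$. ∎

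**Remark 2 (Average Reach Time).** Let $x_0$ be uniform in all of $\mathcal X$. By claims 2 and 3, every measurable learner has mean reach time at least
$$\frac{3\,c^ne^{-4L\tau}(ce^{L\tau})^{n-7}}{25\,LN}=\frac{\exp\big(nL\tau-O(n+L\tau)\big)}{LN}$$
on some system of $\mathfrak H$. A data budget $N=e^{O(L\tau)}$, as in Remark 1, affects only the error term.

## IV. Obstructions on Individual Systems

The Hamiltonian of Section III is ergodic but nearly periodic, and its input count grows with $n$. We now show that faster mixing does not make certified chain policies dimension-free. We then show that linear growth of the input count is necessary when the other constants are fixed.

### A. Return Times of Chain Policies

A chain policy stores triples $(x_i,r_i,u_i)$, where $u_i$ has duration $\tau_i$. It applies zero input until the state meets $\bigcup_i\mathcal B_{r_i}(x_i)$. Let $\Delta H(x)$ be the signed distance from $H(x)$ to the interval $H(S_{\rm tgt})$. The certificate of [5, Thm. 2] is
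$$\Delta H(\phi(\tau_i,x_i,u_i))+v_0\tau_i+L_Hr_ie^{L\tau_i}\le\Delta H(x_i)-L_Hr_i,\tag{9}$$
where $v_0>0$. The next estimate is in the spirit of Kac's lemma [15]. It does not use the normalizations of Section II.

**Proposition 1 (Exponential Waiting).** Let $H\in C^1(\mathbb R^n)$, and let $\mathcal X=\{\Delta H\le\bar c\}$ be compact with inradius $R>0$. Suppose that $\|\nabla H\|\le L_H$ on $\mathcal X$. Suppose also that the zero-input flow preserves $H$ and volume, with speed at most $C_f>0$ on $\mathcal X$.

Take any $N$ triples with centers in $\mathcal X$ that satisfy (9). The volume fraction of states in $\mathcal X$ whose zero-input trajectory meets one of the balls by time $T$ is at most
$$eN\Big(1+\frac{nC_fT}R\Big)2^{1-n}.$$

*Proof.* By (9), the endpoint of segment $i$ has $\Delta H\le\bar c-2L_Hr_i$. It thus lies in $\mathcal X$ at distance at least $2r_i$ from the boundary, so $r_i\le R/2$.

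Put $h=R/(2nC_f)$. A trajectory that meets ball $i$ by time $T$ lies in $\mathcal B_{(1+1/n)R/2}(x_i)$ at one of the times $0,h,2h,\ldots\le T$. There are at most $2(1+nC_fT/R)$ such times. For each ball and each time, volume preservation bounds the volume of the corresponding initial states by $e2^{-n}\omega_nR^n\le e2^{-n}\operatorname{vol}\mathcal X$. Summing proves the claim. ∎

In particular, if a return time $T_1$ as in [5, Assumption 8] is valid throughout $\mathcal X$, then
$$N\big(1+nC_fT_1/R\big)\ge2^{n-1}/e.$$
This holds even when the triples are chosen with full knowledge of the system.

### B. The Number of Inputs

The following argument counts open-loop controls, as in volume bounds for invariance entropy [16].

**Proposition 2 (Input Requirement).** Consider a system in $\mathfrak L$ with $U$ convex, $\|f\|\le C_f$ on $\mathcal X\times U$ for some $C_f>0$, and volume-preserving flows for all controls. Let $P=\lceil10C_f\tau(2L\tau+5)e^{L\tau}\rceil$. Then
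$$\ln\frac{\operatorname{vol}\mathcal X}{\operatorname{vol}S_{\rm tgt}}\le(mP+1)\ln(P+1).$$

*Proof.* Take a maximal set $\mathcal V\subset U$ for which the sets $\nu+U/P$, $\nu\in\mathcal V$, are disjoint. They lie in $(1+1/P)U$, so $|\mathcal V|\le(P+1)^m$. By maximality, every $u\in U$ has a representative $\nu\in\mathcal V$ with $u-\nu\in(U-U)/P$. Then $\|f(x,u)-f(x,\nu)\|\le2C_f/P$ on $\mathcal X$.

Let $h=\tau/P$, and take a trajectory $x(\cdot)$ with control $u$ from Assumption 2. On each complete interval of length $h$, replace $u$ by the representative of its mean. Call the resulting control $\tilde u$. Up to the last grid time before or at $t_*$,
$$\Big\|\int_0^t\big[f(x(s),u(s))-f(x(s),\tilde u(s))\big]ds\Big\|\le C_fh(2L\tau+4).$$
Indeed, freezing $x$ on a complete interval bounds its contribution by $2LC_fh^2+2C_fh/P$. An incomplete interval contributes at most $2C_fh$.

By Grönwall's inequality, the endpoint under $\tilde u$ is within $C_fh(2L\tau+5)e^{L\tau}\le\frac1{10}$ of $x(t_*)$. It therefore lies in $S_{\rm tgt}$. There are at most $(P+1)^{mP+1}$ controls $\tilde u$, and the preimages of $S_{\rm tgt}$ under their flows cover $\mathcal X$. Each preimage has volume $\operatorname{vol}S_{\rm tgt}$. ∎

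In Section III the volume ratio is $4^n$ and one can take $C_f=6L$. At fixed $L\tau$, any such example with Hamiltonian inputs therefore needs at least a constant multiple of $n$ inputs.

## V. Conclusions and Future Work

Under the hypotheses of Theorem 2, the product of data and reach time has the same leading exponent, $nL\tau$, for ergodic convex Hamiltonian systems as for unstructured Lipschitz systems. The dimension-free data bound of [5] thus cannot be paired with a dimension-free time bound under the same assumptions, whatever the learner.

Three questions remain. The first is the exact power of $e^{L\tau}$, between $n-7$ and $n$. The second is whether a quantitative mixing rate, or the special form of mechanical actuation, improves the trade-off for general learners; Theorem 4 covers neither restriction. The third is whether the rate of Theorem 3 survives observation noise and limits on computation.
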